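# Near-Minimax Adaptive Estimation of Regression Derivatives in the Design Norm Is Possible for All Design Distributions Only in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a derivative of order at least one in Gaussian regression. The error is measured in $L^2(G)$, where $G$ is the design distribution; this is the norm in which warped wavelets are orthonormal. On the line, we construct an estimator that knows neither $G$ nor the smoothness, and whose risk is within a power of $\log n$ of the minimax risk for the given $G$. This holds simultaneously for all Besov balls $B^s_{p,r}$ with $p,r\ge1$ and $s-1/p$ in a compact range above the order of the derivative. The distribution $G$ is arbitrary, and the design points may be independent or exponentially strongly mixing. In dimension $D\ge2$ no such estimator exists. Take any two balls with $p\ge2$ and $s-D/p$ above the order of the derivative, whose indices $s$ and $s-D/p$ are ordered in opposite ways. Then there is a positive, unbounded design density under which every estimator loses a power of $n$ on one of the balls, for infinitely many $n$.

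## Keywords

Adaptation, Besov Ball, Dependent Sequence, Derivative Estimation, Nonequispaced Design, Minimax Risk

## 1. Introduction

Growth velocities and marginal effects are derivatives of regression functions, and the data from which they are estimated are seldom equispaced. Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in[0,1)^D$ and the $\varepsilon_i$ are independent standard normal variables, independent of the design. Let $G$ be the average of the laws of the $X_i$. Our target is the derivative $f^{(d)}$, where $d$ is a multi-index if $D\ge2$.

For equispaced data, one wavelet estimator is nearly minimax over a whole scale of Besov balls, for derivatives as well as for $f$ (Donoho *et al.* [1], Cai [2]). Kerkyacharian and Picard [3] carried thresholding over to random designs through the warped basis $\psi_{j,k}(G(x))$, under a Muckenhoupt condition. Kulik and Raimondo [4] allowed dependent errors. Hosseinioun [5] proposed a warped estimator of derivatives for mixing data, motivated by near optimality over many function spaces when the design density is not bounded above or below. However, the coefficients estimated in [5] are those of $(f\circ G^{-1})^{(d)}$. We ask whether this kind of optimality is available for $f^{(d)}$ itself. No result of [5] is used below.

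When the design degenerates, the minimax risk depends on $G$, so optimality has to be judged one design at a time. Gaïffas [6] does this at a point where the density is regularly varying. Antoniadis *et al.* [7] treat Besov balls when the density has finitely many zeros of prescribed type. Schmidt-Hieber and Zamolodtchikov [8] treat Lipschitz functions under a local doubling condition, and Zamolodtchikov [9] studies covariate shift under conditions on the local mass. These works restrict $G$ and concern $f$ itself. For $f$ itself and the $L^2(G)$ loss, model selection and aggregation provide adaptation in any dimension [10] [11]. They rely on comparing candidates with the responses, and this gives no direct control of a derivative.

We prove that for derivatives, in the $L^2(G)$ loss, the answer depends on the dimension.

* Let $D=1$, and let the design be independent or exponentially strongly mixing, with any $G$. Theorem 4.1 gives one estimator that is within a power of $\log n$ of the minimax risk on every Besov ball with $p,r\ge1$ and $s-1/p$ in a compact subset of $(d,\infty)$. It does not use $G$.
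* Let $D\ge2$. Theorem 4.2 shows that adaptation to just two balls can cost a power of $n$ along a subsequence, even for an i.i.d. design with known density. It applies to any two balls with $p\ge2$ and $s-D/p>|d|$ whose indices $s$ and $s-D/p$ are oppositely ordered, such as a suitable Sobolev ball and Hölder ball.

Several ingredients have precedents. Fitting under multiscale constraints on the residuals goes back to Nemirovski [12] and Davies and Kovac [13]. Piecewise polynomials orthogonal with respect to the design were used by Kohler [14]. Cai and Low [15] showed that adaptation for a linear functional is governed by a modulus between two classes, and our counterexample makes such a modulus large. Nearly collinear configurations are a familiar difficulty in Whitney's extension problem [16]. To our knowledge, both theorems and the interpolation inequality behind the first one (Proposition 4.2) are new.

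Section 2 gives the assumptions and Section 3 defines the estimator. Section 4 contains the results with their proofs, and Section 5 concludes.

## 2. Assumptions

Write $\nu=nG$ and $\nu_n=\sum_i\delta_{X_i}$. For a measure $\mu$, let $\mu(f)=\int f\,d\mu$, and let $\|f\|_\mu$ and $\|f\|_{\mu,I}$ be the $L^2(\mu)$ norms over the whole space and over $I$. We consider two dependence structures.

**Condition 1.** The variables $X_1,\dots,X_n$ are independent. Their laws may differ, so deterministic designs are included.

**Condition 2.** The sequence $(X_i)$ is strictly stationary, and its strong mixing coefficients satisfy $\alpha_m\le\gamma e^{-cm}$ for some $\gamma,c>0$.

Put $A=(\log n)^4$. Under either condition, for $|\chi|\le1$ and large $n$,

$$P\big(|\nu_n(\chi)-\nu(\chi)|>A(1+\|\chi\|_\nu)\big)\le2e^{-c(\log n)^2}.\tag{2.1}$$

Under Condition 1 this follows from Bernstein's inequality. Under Condition 2 we use [17, Theorem 2]. For centred variables bounded by $B$ with exponential strong mixing, it gives

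$$P(|S_n|\ge x)\le2\exp\{-cx^2/(nv^2+B^2+xB(\log n)^2)\},$$

where $v^2$ is the variance plus twice the sum of the absolute autocovariances. Here the covariance at lag $m$ is at most $\min(\|\chi\|_\nu^2/n,4\alpha_m)$. Hence $nv^2\le C(1+\|\chi\|_\nu^2\log n)$, and (2.1) follows.

Take a compactly supported orthogonal wavelet basis on $\mathbb R^D$, of class $C^M$ and with $M$ vanishing moments. We normalize it as $\psi(2^jx-\lambda)$ and include the father wavelets in level $0$. Let $c_j$ be the vector of coefficients of $f$ at level $j$. For $1\le p,r\le\infty$ and $s<M-1$, the Besov ball is

$$B^s_{p,r}(L)=\Big\{f:\big\|(2^{jt}\|c_j\|_p)_{j\ge0}\big\|_{\ell_r}\le L\Big\},\qquad t=s-D/p>|d|.$$

Its members are bounded in the Hölder–Zygmund space of order $t$; see [18].

We use one standard estimate. Suppose that, for each dyadic cube $Q$ of side $2^{-j}$, a function $b_Q\in C^M$ is supported in a fixed dilate of $Q$ and has derivatives of order $l\le M$ bounded by $\tau_Q2^{jl}$. Then

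$$\sum_Qb_Q\in B^s_{p,1}\big(C2^{jt}\|\tau\|_p\big).\tag{2.2}$$

Indeed, $2^{it}\|c_i\|_p$ is at most $C2^{jt}\|\tau\|_p$ times $2^{-(i-j)(M-s)}$ for $i\ge j$, and times $2^{-(j-i)s}$ for $i<j$.

The minimax risk over a class $F$ is

$$R_n(F)=\inf_T\sup_{f\in F}E\int(T-f^{(d)})^2\,dG.$$

The estimators $T$ in this infimum may depend on $F$ and on the law of the design.

## 3. Local Bases and Estimation Framework

In this section $D=1$ and $d\ge1$. Fix $0<\delta\le1$, $S>d+\delta$ and an integer $M>S+2$. Set

$$\Theta=\{\theta=(t,p):d+\delta\le t\le S,\ 1\le p\le\infty\},\qquad J=\lceil\delta^{-1}\log_2n\rceil.$$

Let $B(\theta)$ consist of the combinations of wavelets of levels $j\le J$, with supports meeting $[0,1]$, for which $\|c_j\|_p\le2^{-jt}$ for all $j$.

Let $\mathcal D_j$ be the set of half-open dyadic intervals of length $2^{-j}$ in $[0,1)$. For $Q\in\mathcal D_j$, let $Q^*$ be the concentric half-open interval of length $3|Q|$. Let $\mathcal B_Q$ be the space of $C^M$ functions that vanish outside $Q^*$ and are piecewise polynomials of degree at most $3M+1$, with breakpoints in $(|Q|/2)\mathbb Z$. Its dimension depends only on $M$. If $Q'$ is $Q$ or a child of $Q$, then $\mathcal B_Q$ contains $\zeta P$ for every polynomial $P$ of degree at most $M$, where $0\le\zeta\le1$ is a fixed cutoff equal to $1$ on $Q'$ and to $0$ outside $Q'^*$.

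Put $\|b\|_Q=\max_{l\le M}|Q|^l\|b^{(l)}\|_\infty$. For a measure $\mu$ and $\tau\ge0$, define

$$\Lambda_Q(\tau;\mu)=\sup\big\{\|b^{(d)}\|_\mu:b\in\mathcal B_Q,\ \|b\|_Q\le\tau,\ \|b\|_\mu\le1\big\}+|Q|^{-d}\min\{\tau\mu(Q^*)^{1/2},1\}.$$

This function increases with $\tau$, and $\Lambda_Q(a\tau;\mu)\le a\Lambda_Q(\tau;\mu)$ for $a\ge1$. Set

$$H(\theta)^2=\max_{0\le j\le J}\ \sup_{\|\tau\|_p\le2^{-jt}}\ \sum_{Q\in\mathcal D_j}\Lambda_Q(\tau_Q;\nu)^2.\tag{3.1}$$

Taking $j=0$ shows that $H(\theta)\ge1$. Call $Q$ *eligible* if $\nu_n(Q^*)\ge A^3$. Define $\hat H(\theta)$ by (3.1), with $\nu_n$ in place of $\nu$ and with the sum restricted to eligible intervals.

For $y\in\mathbb R^n$, put

$$|y|_n=\sup_{I,P}\frac{|\sum_{X_i\in I}y_iP(X_i)|}{\|P\|_{\nu_n,I}},$$

where $I$ ranges over all intervals, $P$ ranges over polynomials of degree at most $M$, and $0/0=0$. A function $u$ is identified here with the vector $(u(X_i))$.

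Choose a finite set $\Theta_n\subset\Theta$ that approximates every $(t,1/p)$ to within $1/J$ in each coordinate. Call $\theta\in\Theta_n$ *acceptable* if there is a function $u$ with

$$u\in(\log n)B(\theta),\qquad|Y-u|_n\le2\log n.\tag{3.2}$$

Let $\hat\theta$ minimize $\hat H$ among the acceptable parameters, with ties broken in a fixed order. Let $\hat f$ be the solution of (3.2) for $\hat\theta$ whose coefficients have the least Euclidean norm. If no parameter is acceptable, put $\hat f=0$. Our estimator is $\hat f^{(d)}$.

The proofs also need a population version of $|\cdot|_n$. A *grid interval* is a half-open subinterval of $[-1,2)$ with endpoints in $(32M)^{-1}2^{-J}\mathbb Z$. Put

$$|u|_\nu=\sup_{I,P}\frac{|\int_IuP\,d\nu|}{\|P\|_{\nu,I}},$$

where $I$ ranges over the grid intervals and $\deg P\le M$.

## 4. Optimality Results

Up to the end of the proof of Theorem 4.1, $D=1$ and $n$ is large. The positive constants $c,C$ and the threshold for $n$ depend only on $d,\delta,S,L$, the wavelets and the mixing constants. In particular, they do not depend on $G$.

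**Proposition 4.1.** For any law of the design, any $\theta=(t,p)\in\Theta$ and any $r\ge1$,

$$R_n\big(B^{t+1/p}_{p,r}(L)\big)\ge cH(\theta)^2/n.$$

**Proof of Proposition 4.1.** Fix $j$ and $\tau$ as in (3.1). For each $Q\in\mathcal D_j$ we find $b_Q\in C^M$, supported in the fivefold dilate of $Q$, such that

$$\|b_Q\|_Q\le\tau_Q,\qquad\|b_Q\|_\nu\le1,\qquad\|b_Q^{(d)}\|_\nu\ge c\Lambda_Q(\tau_Q;\nu).$$

If the first term of $\Lambda_Q$ is the larger one, this holds by definition. Otherwise, choose $Q'\in\mathcal D_j$ inside $Q^*$ with $\nu(Q')\ge\nu(Q^*)/3$, and let $\zeta$ be its cutoff. Put $b_l(y)=\zeta(y)((y-y_Q)/|Q|)^l$ for $0\le l\le d$, where $y_Q$ is the centre of $Q$.

For $y_0$ in the support of $\zeta$, the function $\zeta(y)((y-y_0)/|Q|)^d$ is a combination of the $b_l$ with bounded coefficients. Its $d$th derivative at $y_0$ is $d!\,\zeta(y_0)|Q|^{-d}$. Hence $\sum_l|b_l^{(d)}|^2\ge c\zeta^2|Q|^{-2d}$ everywhere, and some $b_l$ has $\|b_l^{(d)}\|_\nu\ge c|Q|^{-d}\|\zeta\|_\nu$. We take $b_Q=c\min(\tau_Q,1/\|\zeta\|_\nu)b_l$.

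Keep every fifth interval, choosing the residue class with the largest sum of $\|b_Q^{(d)}\|_\nu^2$. The supports then do not overlap. By (2.2), all the functions $c_0\sum\pm b_Q$ belong to the ball if $c_0\le1/2$ is small enough. Changing one sign gives Kullback–Leibler divergence $2c_0^2E\|b_Q\|^2_{\nu_n}\le1/2$. Assouad's argument [19] bounds the risk below by $cn^{-1}\sum\|b_Q^{(d)}\|_\nu^2$. ∎

The next proposition is the main step. It controls a function whose two summands have different smoothness by the two separate quantities $H$.

**Proposition 4.2.** Let $\theta_1,\theta_2\in\Theta$, $u\in B(\theta_1)+B(\theta_2)$ and $|u|_\nu\le1$. Then

$$\|u^{(d)}\|_\nu\le CJ^3\big(H(\theta_1)+H(\theta_2)\big).$$

**Proof of Proposition 4.2.** We write $\Lambda_Q(\tau)$ for $\Lambda_Q(\tau;\nu)$, and $s_i=t_i+1/p_i$.

*Step 1: local approximation.* If $t_2\ge t_1$ and $s_2\ge s_1$, Hölder's inequality gives $B(\theta_2)\subset CB(\theta_1)$. After rescaling $u$, we may then take $\theta_2=\theta_1$. The same applies with the indices exchanged. In the remaining case, one of the intervals $[t_i,s_i]$ contains the other. Their lengths are at most $1$. So in all cases there is an integer $k$ with $d+1\le k<M$ such that both intervals lie in $[k-1,k+1]$; take the ceiling of the smaller $t_i$.

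Write $u=u_1+u_2$ with $u_m\in B(\theta_m)$. For $Q\in\mathcal D_j$, let $\bar c_{m,i}(Q)$ be the largest absolute coefficient of $u_m$ at level $i$ among the wavelets whose supports meet $Q^*$. Put

$$\omega_m(Q)=C\sum_{i\le j}2^{-(j-i)(k+1)}\bar c_{m,i}(Q)+C\sum_{j<i\le J}2^{(i-j)(k-1)}\bar c_{m,i}(Q),$$

and $\omega=\omega_1+\omega_2$. Let $T_Q$ be the Taylor polynomial of degree $k$, at the centre of $Q$, of the part of $u$ in the levels $i\le j$. Taylor's formula gives

$$|(u-T_Q)^{(l)}|\le\omega(Q)|Q|^{-l}\quad\text{on }Q^*,\qquad0\le l\le k-1.\tag{4.1}$$

Also, $\omega(Q')\le C\omega(Q)$ for a child $Q'$ of $Q$. For $Q=[0,1)$ we have $|u|\le C\omega(Q)$ on $Q^*$.

The $\ell_{p_m}$ norm of $\bar c_{m,i}$ over $\mathcal D_j$ is at most $C2^{-jt_m}2^{(j-i)s_m}$ for $i\le j$, and at most $C2^{-it_m}$ for $i>j$. Since $k-1\le t_m$ and $s_m\le k+1$, the $\ell_{p_m}$ norm of $\omega_m$ over $\mathcal D_j$ is at most $CJ2^{-jt_m}$. Therefore

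$$\Big(\sum_{Q\in\mathcal D_j}\Lambda_Q(\omega(Q))^2\Big)^{1/2}\le CJ\big(H(\theta_1)+H(\theta_2)\big),\qquad\max_{Q\in\mathcal D_J}\omega(Q)|Q|^{-d}\le CJ/n.\tag{4.2}$$

*Step 2: orthogonal polynomials.* Let $\bar\nu$ be $\nu$ plus a small positive multiple of Lebesgue measure on $[-1,2]$. For a grid interval $I$, let $\Pi_I^l$ be the projection in $L^2(\bar\nu|_I)$ onto the polynomials of degree at most $l$. We take the multiple so small that, for all $I$, $Q$ and $l\le k$,

$$\|\Pi_I^lu\|_{\bar\nu,I}\le2,\qquad\omega(Q)\bar\nu(Q^*)^{1/2}\le1+\omega(Q)\nu(Q^*)^{1/2}.$$

Let $\pi_I^l$ be the monic orthogonal polynomial of degree $l$, and let $N_l(I)$ be its norm. This is the least norm of any monic polynomial of that degree. The zeros of $\pi_I^l$ are real and lie in $I$, and $N_{l+1}(I)\le|I|N_l(I)$. If $I\subset Q^*$ and $h=|Q^*|$, expansion in these polynomials gives

$$\sup_{Q^*}|\Pi_I^lu|\le Ch^l/N_l(I).\tag{4.3}$$

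Moreover, $w-\Pi_I^lw$ has at least $l+1$ zeros in $I$ for every continuous $w$. Otherwise a polynomial of degree at most $l$ with the same sign changes would contradict orthogonality.

Let $v_Q$ be the coefficient of degree $k$ in $T_Q$. Define

$$P_Q=T_Q+\Pi_{Q^*}^{k-1}(u-T_Q)=\Pi_{Q^*}^{k-1}u+v_Q\pi^k_{Q^*},\qquad a_Q=|v_Q|N_k(Q^*).$$

By Rolle's theorem, each derivative of $u-P_Q$ of order at most $k-1$ vanishes somewhere in $Q^*$. The derivative of order $k-1$ differs from that of $u-T_Q$ by a constant. Thus (4.1) and integration yield

$$|(u-P_Q)^{(l)}|\le C\omega(Q)|Q|^{-l}\quad\text{on }Q^*,\qquad0\le l\le k-1.\tag{4.4}$$

We have $a_Q\le\|T_Q\|_{\bar\nu,Q^*}$ and $T_Q=\Pi^k_{Q^*}u-\Pi^k_{Q^*}(u-T_Q)$. Hence

$$\|P_Q\|_{\nu,Q^*}\le2+a_Q,\qquad a_Q\le3+\omega(Q)\nu(Q^*)^{1/2}.\tag{4.5}$$

Call $Q\in\mathcal D_j$ *regular* if $a_Q\le K_0(J-j+1)$, where $K_0\ge4$ is a constant chosen in Step 3. By (4.2) and (4.5), every interval of $\mathcal D_J$ is regular.

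*Step 3: a regular child of an irregular interval.* Let $Q\in\mathcal D_j$ be irregular, and let $Q'$ be a regular child of $Q$. We claim that

$$\|P_{Q'}^{(d)}\|_{\nu,Q'}\le CJ\Lambda_Q(\omega(Q)).\tag{4.6}$$

Write $I=Q^*$, $h=|I|$, $v=v_Q$, $\pi=\pi_I^k$, $\omega=\omega(Q)$ and $U=|v|h^k$. Note that $h^k/N_k(I)=U/a_Q\le U/K_0$. By (4.3), (4.4) and Markov's inequality for polynomials,

$$u=v\pi+e,\qquad|e^{(l)}|\le C(\omega+U/K_0)h^{-l}\quad\text{on }I,\quad l\le k-1.\tag{4.7}$$

In particular, $|P_{Q'}|\le C(\omega+U)$ on $Q'^*$.

Suppose that $U\le K_0J\omega$. Multiplying $P_{Q'}$ by the cutoff of $Q'$ gives $b\in\mathcal B_Q$ with $\|b\|_Q\le CJ\omega$ and, by (4.5), $\|b\|_\nu\le CJ$. This proves (4.6).

Now suppose that $U>K_0J\omega$. For the rest of this step the constants do not depend on $K_0$. The bound in (4.7) becomes $CUh^{-l}/K_0$.

We first show that the zeros of $\pi$ lie in an interval of length $|Q|/16$. If they do not, two consecutive zeros are more than $|Q|/(16k)$ apart. Split $I$ at a grid point in the middle half of this gap. This gives intervals $I_1,I_2$ and a factorization $\pi=\pi_1\pi_2$, where $\pi_m$ is monic of degree $l_m\in[1,k-1]$ and has its zeros in $I_m$. Using $\pi_{I_1}^{l_1}\pi_{I_2}^{l_2}$ as a competitor for $N_k(I)$, we obtain

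$$N_k(I)\le h^{l_2}N_{l_1}(I_1)+h^{l_1}N_{l_2}(I_2).$$

By symmetry, assume that the first summand is the larger. By (4.3), the polynomial $R=\Pi_{I_1}^{l_1}u$ satisfies $|R|\le CU/K_0$ on $I$. The function $u-R$ has $l_1+1$ zeros in $I_1$. Hence the derivative of order $l_1$ of

$$\frac{u-R}{v\pi_2}=\pi_1+\frac{e-R}{v\pi_2}$$

vanishes somewhere in $I_1$. But $|\pi_2|\ge ch^{l_2}$ on $I_1$ and $l_1\le k-1$, so this derivative equals $l_1!+O(1/K_0)$. This is a contradiction for large $K_0$.

Consequently there is a half-open interval $Z$ with grid endpoints and length at most $|Q|/4$ that contains the $|Q|/16$-neighbourhood of the zeros. On each component of $I\setminus Z$, (4.7) shows that $u$ has constant sign and $|u|\ge cU$. Its projection onto the constants has norm at most $2$. Therefore

$$\bar\nu(I\setminus Z)\le C/U^2.\tag{4.8}$$

Next we show that $Q'$ does not meet $Z$. If it did, then $Z\subset Q'^*$. Using $\pi^k_{Q'^*}$ as a competitor for $N_k(I)$, and then (4.8), we would get

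$$a_Q\le|v|N_k(Q'^*)+C.$$

Since $|T_Q-T_{Q'}|\le C\omega$ on $Q'^*$, we also have $|v_{Q'}-v|\le C\omega h^{-k}\le C|v|/(K_0J)$. For large $K_0$ it would follow that

$$a_{Q'}\ge\Big(1-\frac C{K_0J}\Big)\big(K_0(J-j+1)-C\big)>K_0(J-j).$$

This contradicts the regularity of $Q'$.

Thus $Q'\subset I\setminus Z$, and (4.8) gives

$$\|P_{Q'}^{(d)}\|_{\nu,Q'}\le CUh^{-d}\nu(Q')^{1/2}\le Ch^{-d}.$$

Finally, $a_Q>4$ and (4.5) imply $\omega\,\nu(Q^*)^{1/2}\ge1$. So $\Lambda_Q(\omega)\ge|Q|^{-d}$, and (4.6) follows.

*Step 4: summation.* For a regular interval $Q'$ with parent $Q$, put $E_{Q'}=P_{Q'}-P_Q$ if $Q$ is regular, and $E_{Q'}=P_{Q'}$ otherwise. In both cases,

$$\|E_{Q'}^{(d)}\|_{\nu,Q'}\le CJ\Lambda_Q(\omega(Q)).\tag{4.9}$$

The second case is (4.6). In the first case, (4.4) and (4.5) give $|E_{Q'}|\le C\omega(Q)$ on $Q'^*$ and $\|E_{Q'}\|_{\nu,Q'^*}\le CJ$, so we can multiply by the cutoff as before. If $Q'=[0,1)$ is regular, put $E_{Q'}=P_{Q'}$. The same argument gives (4.9) with $Q=Q'$.

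Given $x$, start at its interval in $\mathcal D_J$ and move upwards for as long as the intervals are regular. Telescoping along this chain, and using (4.2) and (4.4) at level $J$, we get

$$|u^{(d)}(x)|\le CJ/n+\sum_{Q'\text{ regular}}|E_{Q'}^{(d)}(x)|1_{Q'}(x).$$

The intervals of one level are disjoint. By (4.9) and (4.2), each of the $J+1$ levels therefore has $L^2(\nu)$ norm at most $CJ^2(H(\theta_1)+H(\theta_2))$. Since $H\ge1$, the first term is negligible. ∎

**Proposition 4.3.** Under Condition 1 or 2, the following statements hold with probability at least $1-n^{-2}$, for all parameters in $\Theta$.

(a) If $u\in B(\theta_1)+B(\theta_2)$ and $|u|_n\le4$, then $|u|_\nu\le CA$.

(b) $\hat H(\theta)\le CAH(\theta)$ and $H(\theta)^2\le CA^3J\hat H(\theta)^2$.

**Proof of Proposition 4.3.** We apply (2.1) to a polynomial number of nonrandom functions, none of which depends on $u$ or $\theta$. A union bound gives the stated probability.

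(a) For each grid interval $I$, take an orthonormal basis of the polynomials of degree at most $M$ in $L^2(\nu|_I)$. For each of its elements $e$, put $\bar e=e1_{I\cap\{|e|\le1\}}$. By (2.1), we may assume that $\nu_n(\bar e^2)\le CA$, and that $|(\nu_n-\nu)(\psi\bar e)|\le CA$ for every wavelet $\psi$ occurring in the sets $B(\theta)$.

The coefficients of $u$ have $\ell_1$ norm at most $C\sum_j(2^{j(1-s_1)}+2^{j(1-s_2)})\le C$, because $s_m\ge1+\delta$. Hence $\|u\|_\infty\le C$ and $|(\nu_n-\nu)(u\bar e)|\le CA$.

The set $I\cap\{|e|\le1\}$ is a union of at most $M+1$ intervals. Thus $|\nu_n(u\bar e)|\le C|u|_n\|\bar e\|_{\nu_n}\le CA$. Finally,

$$|\nu(u(e1_I-\bar e))|\le\|u\|_\infty\int_Ie^2d\nu\le C.$$

These three bounds give $|\int_Iue\,d\nu|\le CA$, which proves (a).

(b) Let $V$ be $\mathcal B_Q$, the space of $d$th derivatives of its elements, or the span of $1_{Q^*}$. Its dimension is bounded, so it has an inner product with $\|w\|_\infty^2\le(w,w)_0\le C\|w\|_\infty^2$. Take a basis $(w_i)$ that is orthonormal for $\nu(ww')+C_1A^2(w,w')_0$. Applying (2.1) to $C_1A^2w_iw_l$ gives $|(\nu_n-\nu)(w_iw_l)|\le2C_1^{-1/2}$. For a large constant $C_1$ it follows that

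$$\|w\|_{\mu'}\le2\|w\|_\mu+CA\|w\|_\infty,\qquad w\in V,\tag{4.10}$$

where $(\mu,\mu')$ is either $(\nu,\nu_n)$ or $(\nu_n,\nu)$.

Let $Q$ be eligible and $\tau\le1$. By (4.10), both measures give $Q^*$ mass at least $1$. Hence $\tau|Q|^{-d}\le\Lambda_Q(\tau;\mu)$. If $b$ is admissible for $\Lambda_Q(\tau;\mu')$, then $\|b\|_\mu\le CA$, so $\|b^{(d)}\|_\mu\le CA\Lambda_Q(\tau;\mu)$. Applying (4.10) to $b^{(d)}$ and to $1_{Q^*}$ now gives

$$\Lambda_Q(\tau;\mu')\le CA\Lambda_Q(\tau;\mu).$$

This proves the first inequality. It also bounds the eligible terms of (3.1) by $CA^2\hat H(\theta)^2$.

Now fix $j$ and $\tau$ in (3.1), and consider the ineligible $Q\in\mathcal D_j$. For them we use

$$\Lambda_Q(\tau_Q;\nu)\le2\tau_Q|Q|^{-d}\nu(Q^*)^{1/2}.$$

Assign $Q$ to its smallest eligible ancestor $R$, which exists because $[0,1)$ is eligible. Then $Q^*\subset R'^*$ for an ineligible child $R'$ of $R$, and $\nu(R'^*)\le CA^3$ by (4.10). Since the $Q^*$ have bounded overlap, $\sum\nu(Q^*)\le CA^3$ over the intervals assigned to $R$.

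For $R\in\mathcal D_i$, put $\tau'_R=2^{(j-i)d}\max\tau_Q$ over the assigned intervals, and $\tau'_R=0$ if there are none. Since $t>d$, we have $\|\tau'\|_p\le2^{-it}$ on $\mathcal D_i$. The intervals assigned to level $i$ therefore contribute at most

$$CA^3\sum_R(\tau'_R)^2|R|^{-2d}\le CA^3\hat H(\theta)^2.$$

Summing over $i$ completes the proof. ∎

These propositions lead to the first main result.

**Theorem 4.1.** Let $D=1$ and $d\ge1$, and assume Condition 1 or 2, with any $G$. Let $F=B^s_{p,r}(L)$, where $L>0$, $1\le p,r\le\infty$ and $d+\delta\le s-1/p\le S$. Put $\theta=(s-1/p,p)$. For $n\ge n_0$, the estimator of Section 3 satisfies

$$c\,\frac{H(\theta)^2}n\le R_n(F)\le\sup_{f\in F}E\int(\hat f^{(d)}-f^{(d)})^2dG\le C(\log n)^{37}\frac{H(\theta)^2}n.$$

In particular, its maximal risk is at most $C(\log n)^{37}R_n(F)$. The constants $c,C,n_0$ do not depend on $G,s,p,r$.

**Proof of Theorem 4.1.** The lower bound is Proposition 4.1.

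Let $f\in F$, and let $f_J$ retain the wavelets of levels at most $J$ whose supports meet $[0,1]$. On $[0,1]$, both $f-f_J$ and its $d$th derivative are bounded by $C/n$. Let $\theta^\circ\in\Theta_n$ approximate $\theta$. At levels $j\le J$, the weighted sequence norms for $\theta$ and $\theta^\circ$ differ by a bounded factor. Thus $f_J\in(\log n)B(\theta^\circ)$ and $H(\theta^\circ)\le CH(\theta)$.

Given the design, $|\varepsilon|_n^2$ is a maximum of at most $n^2$ chi-squared variables, each with at most $M+1$ degrees of freedom. So $|\varepsilon|_n\le\log n$ with probability at least $1-n^{-2}$. We work on this event and on the event of Proposition 4.3.

Then $f_J$ satisfies (3.2), so $\theta^\circ$ is acceptable and $\hat H(\hat\theta)\le\hat H(\theta^\circ)$. By Proposition 4.3(b),

$$H(\hat\theta)\le CA^{5/2}J^{1/2}H(\theta).$$

The function $u=(\hat f-f_J)/\log n$ belongs to $B(\hat\theta)+B(\theta^\circ)$ and has $|u|_n\le4$. Proposition 4.3(a) allows us to apply Proposition 4.2 to $u/(CA)$. We obtain

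$$\|(\hat f-f_J)^{(d)}\|_\nu\le C(\log n)A^{7/2}J^{7/2}H(\theta)\le C(\log n)^{37/2}H(\theta).$$

Now square and divide by $n$. On the exceptional event, use $\|\hat f^{(d)}\|_\infty\le C\log n$. Since $H\ge1$, that event and the truncation error make negligible contributions. ∎

**Remark 4.1.** Under the assumptions of Theorem 4.1, any two of these balls satisfy

$$R_n(F_1\cup F_2)\le C(\log n)^{37}\max\{R_n(F_1),R_n(F_2)\}.$$

The next theorem shows that even this consequence of adaptation fails in higher dimensions.

**Theorem 4.2.** Let $D\ge2$ and $|d|\ge1$. For $i=1,2$, let $F_i=B^{s_i}_{p_i,r_i}(L_i)$ with $L_i>0$, $2\le p_i\le\infty$ and $1\le r_i\le\infty$. Put $t_i=s_i-D/p_i$, and suppose that

$$|d|<t_1<t_2,\qquad s_2<s_1.$$

There are a positive density $g$ on $(0,1)^D$ and a constant $\kappa>0$ such that, for an i.i.d. design with density $g$ and infinitely many $n$,

$$R_n(F_1\cup F_2)\ge n^\kappa\max\{R_n(F_1),R_n(F_2)\}.$$

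**Proof of Theorem 4.2.** Constants now depend on $D$, $d$ and the two balls. Relabel the coordinates so that $d_D\ge1$, and put $d'=d-e_D$, where $e_1,\dots,e_D$ are the coordinate vectors. Fix $t\in(t_1,t_2)$ and put $\beta=\frac12\min(t_1-|d|,1)$. Uniformly on $F_1\cup F_2$, the function $f$ is bounded and Lipschitz, and $f^{(d)}$ is bounded and $\beta$-Hölder.

*Step 1: the design.* We build $g$ on the slabs $W_j=\{2^{-j}\le x_1<2^{1-j}\}$ of the cube, $j\ge1$. Start with $w_1=1$. Given $w_j$, choose a sufficiently small dyadic number $h=h_j\le(2^{-j}w_j)^j$, and put

$$\rho=h^K,\qquad\eta=\rho^{t-|d|+1},\qquad n=n_j=h^{-K_1},\qquad w_{j+1}=n^{-2}.$$

The fixed integer $K\ge2$ is so large that

$$\rho^{t_2-t}\le h^{s_1},\qquad\rho^\beta\le h^{s_1},\qquad\rho^{t-t_1}\le h^{D+1}.\tag{4.11}$$

The integer $K_1$ is also fixed. It is large enough that $n^{-1}\le\eta$, and Step 2 imposes two more lower bounds on it that do not depend on $j$. Note that $\eta/\rho\to0$ and $\rho/h\to0$.

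Let $\mathcal C$ be the set of points of $h\mathbb Z^D\cap W_j$ at distance at least $(M+1)h$ from the boundary of $W_j$. Its cardinality $N$ is of order $2^{-j}h^{-D}$. For each $z\in\mathcal C$, introduce three types of nodes:

1. $z+hm$, for $m\in(\mathbb Z+\frac12)^D\cap[-M,M]^D$;
2. $z+i\rho e_1+\eta m$, for $1\le i\le M$ and multi-indices $m\le d'$;
3. $z+\eta e_D+\eta m$, for multi-indices $m\le d'$.

Call the node $z+\eta e_D$ the *probe* of $z$. Around each node, take the cube of side $n^{-2}$ and spread mass $w_jh^{2s_1+D}$ uniformly on it. Add mass $w_j/N$ uniformly to each probe cube. Finally, spread mass $w_{j+1}$ uniformly on $W_j$.

The total mass over all slabs is finite. After normalization we obtain a positive density $g$. It satisfies $g\ge cw_j$ on $W_1\cup\dots\cup W_{j-1}$. The part of $\bigcup_{i\ge j}W_i$ outside the probe cubes of stage $j$ has mass at most $Ch^{2s_1}$. From now on $j$ is large and $n=n_j$.

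*Step 2: each ball separately.* We prove that

$$\max_iR_n(F_i)\le C2^jh^{2(s_1-|d|)}.\tag{4.12}$$

For a cube $V$, the statistic $\sum_iY_i1\{X_i\in V\}/(nG(V))$ estimates $f$ at any point of $V$ with mean squared error at most

$$C\big(\operatorname{diam}(V)^2+1/(nG(V))\big).\tag{4.13}$$

On the earlier slabs, use these statistics for cubes of side $\lambda=n^{-1/(D+2)}$. Form difference quotients of order $d$ with step $\lambda^{1/(|d|+1)}$, oriented so that the cubes stay in the union of those slabs. The mean squared error is at most $C\lambda^{2\beta/(|d|+1)}/w_j$. Since $w_j\ge h$, this is at most $Ch^{2s_1}$ when $K_1$ is large.

On $\bigcup_{i\ge j}W_i$, outside the probe cubes of stage $j$, use the estimate $0$. This contributes at most $Ch^{2s_1}$.

On the probe cube of $z$, we have $|f^{(d)}-f^{(d)}(z)|\le C\eta^\beta\le Ch^{s_1}$. We shall approximate $f^{(d)}(z)$ by a combination of a bounded number of node values, with coefficients of size $O(\eta^{-|d|})$. By (4.13), replacing these values by their estimates adds at most $Ch^{2s_1}$ to the mean squared error when $K_1$ is large. It remains to find such a combination for each ball.

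*For $F_1$ we use the nodes of type 1.* Differentiating the tensor Lagrange interpolant gives a formula for $f^{(d)}(z)$ with coefficients $O(h^{-|d|})$ that is exact for polynomials of degree less than $M$. Let $\xi_z$ be its error.

If $2^ih\le1$, a wavelet of level $i$ affects at most $C(2^ih)^{-D}$ centres. It changes each error by at most $C2^{iM}h^{M-|d|}$ times its coefficient. So level $i$ contributes at most $Ch^{t_1-|d|}(2^ih)^{M-s_1}$ to $\|\xi\|_{p_1}$. If $2^ih>1$, a wavelet affects a bounded number of centres, and the level contributes at most $C2^{-i(t_1-|d|)}$. In both cases we used that each error involves a bounded number of wavelets per level. Hence $\|\xi\|_{p_1}\le Ch^{t_1-|d|}$. Since $p_1\ge2$,

$$N^{-1}\sum_z\xi_z^2\le CN^{-2/p_1}h^{2(t_1-|d|)}\le C2^jh^{2(s_1-|d|)}.$$

Each probe cube has mass at most $C/N$, so (4.12) holds for $F_1$.

*For $F_2$ we use the nodes of types 2 and 3.* Let $q=\eta^{-|d'|}\Delta_\eta^{d'}f$, where $\Delta_\eta^{d'}$ is the forward difference of order $d'$ and step $\eta$. The node values determine $q(z+\eta e_D)$ and $q(z+i\rho e_1)$ for $1\le i\le M$. The function $q$ is an average of translates of $f^{(d')}$. It is therefore bounded in the Hölder–Zygmund space of order $t_2-|d|+1$, and

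$$q(z)=\sum_{i=1}^M(-1)^{i+1}\binom Miq(z+i\rho e_1)+O(\rho^{t_2-|d|+1}).$$

Also,

$$\frac{q(z+\eta e_D)-q(z)}\eta=f^{(d)}(z)+O(\eta^\beta).$$

Substituting the first formula into the second recovers $f^{(d)}(z)$ with error $O(\rho^{t_2-t}+\eta^\beta)=O(h^{s_1})$. This proves (4.12).

*Step 3: the union.* Let $\zeta$ be smooth, equal to $1$ on the ball of radius $1/8$, and supported in the ball of radius $1/4$. Put

$$P(x)=\frac1{d!}\,x_1^{d_1}\cdots x_{D-1}^{d_{D-1}}\prod_{i=0}^{d_D-1}(x_D-i\eta),\qquad a=c_0h^{s_2-|d|},$$

so that $P^{(d)}=1$. Define

$$f_2(x)=a\sum_{z\in\mathcal C}\zeta\Big(\frac{x-z}h\Big)P(x-z),$$

$$f_1(x)=a\sum_{z\in\mathcal C}\zeta\Big(\frac{x-z}\rho\Big)\big[P(x-z)-P(x-z-\eta e_D)\big].$$

The summands of $f_2$ have size $O(ah^{|d|})$ at scale $h$, and there are at most $h^{-D}$ of them. By (2.2), $f_2\in F_2$ when $c_0$ is small.

The summands of $f_1$ have size $O(a\eta\rho^{|d|-1})=O(\rho^t)$ at scale $\rho$. By (2.2) and (4.11), the Besov norm of $f_1$ for the indices of $F_1$ is at most $C\rho^{t-t_1}h^{-D/p_1}\le Ch$. Thus $f_1\in F_1$.

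The difference $u=f_2-f_1$ vanishes at every node:

* Nodes of type 1 lie outside all the supports.
* At a node $x$ of type 2, the cutoff at scale $\rho$ vanishes and $P(x-z)=0$.
* Near a node of type 3, both cutoffs equal $1$. There $u(x)=aP(x-z-\eta e_D)$, which is zero at the node.

The last formula also gives $u^{(d)}=a$ on each probe cube. Hence $\int(u^{(d)})^2dG\ge cw_ja^2$.

On the other hand, $u$ is bounded, Lipschitz and supported in $W_j$. It is $O(n^{-2})$ on the node cubes, and the rest of $W_j$ has mass $O(n^{-2})$. The Kullback–Leibler divergence between the samples under $f_1$ and $f_2$ is therefore $\frac n2\int u^2dG=O(1/n)$. The two-point bound [19] gives

$$R_n(F_1\cup F_2)\ge cw_jh^{2(s_2-|d|)}.$$

Divide by (4.12) and use $2^{-j}w_j\ge h^{1/j}$. For large $j$, the ratio is at least $h^{-(s_1-s_2)}=n^\kappa$, where $\kappa=(s_1-s_2)/K_1$. ∎

**Remark 4.2.** For a first partial derivative in the plane, Theorem 4.2 applies to the Sobolev ball $B^3_{2,2}$ and the Hölder ball $B^{5/2}_{\infty,\infty}$. The nodes of types 2 and 3 then form a short row of points, one of which is lifted slightly off the line. For a Hölder function, the lifted point reveals the transversal slope. A Sobolev function can produce the same observation with a narrow bump and no slope. The coarse nodes give the slope accurately for the Sobolev ball, but they cannot tell which of the two explanations is correct.

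## 5. Conclusion

For derivatives in Gaussian regression under the $L^2(G)$ loss, near-minimax adaptation over the Besov range of Theorem 4.1 needs no condition on a one-dimensional design distribution. In particular, it needs no Muckenhoupt condition and no knowledge of $G$. In higher dimensions, some condition on the design is unavoidable.

The positive result assumes independent normal errors and an independent or exponentially strongly mixing design. It does not cover $\rho$-mixing without a rate. The exponents $37$ and $\kappa$ have not been optimized, and we make no claim about computational cost. The density in Theorem 4.2 is unbounded, and we have not determined which pairs of balls admit a bounded counterexample.

## References

[1] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet Shrinkage: Asymptopia? *Journal of the Royal Statistical Society, Series B*, **57**, 301-369.

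[2] Cai, T. (2002) On Adaptive Wavelet Estimation of a Derivative and Other Related Linear Inverse Problems. *Journal of Statistical Planning and Inference*, **108**, 329-349.

[3] Kerkyacharian, G. and Picard, D. (2004) Regression in Random Design and Warped Wavelets. *Bernoulli*, **10**, 1053-1105.

[4] Kulik, R. and Raimondo, M. (2009) Wavelet Regression in Random Design with Heteroscedastic Dependent Errors. *Annals of Statistics*, **37**, 3396-3430.

[5] Hosseinioun, N. (2016) Estimation of Regression Function for Nonequispaced Samples Based on Warped Wavelets. *Open Journal of Statistics*, **6**.

[6] Gaïffas, S. (2005) On Pointwise Adaptive Curve Estimation with a Degenerate Random Design. arXiv:math/0503715.

[7] Antoniadis, A., Pensky, M. and Sapatinas, T. (2014) Nonparametric Regression Estimation Based on Spatially Inhomogeneous Data: Minimax Global Convergence Rates and Adaptivity. *ESAIM: Probability and Statistics*, **18**, 1-41.

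[8] Schmidt-Hieber, J. and Zamolodtchikov, P. (2024) Local Convergence Rates of the Nonparametric Least Squares Estimator with Applications to Transfer Learning. *Bernoulli*, **30**. arXiv:2204.05003.

[9] Zamolodtchikov, P. (2026) A Minimax Theory of Nonparametric Regression under Covariate Shift. arXiv:2603.05897.

[10] Birgé, L. (2004) Model Selection for Gaussian Regression with Random Design. *Bernoulli*, **10**, 1039-1051.

[11] Yang, Y. (2004) Aggregating Regression Procedures to Improve Performance. *Bernoulli*, **10**, 25-47.

[12] Nemirovski, A. (2000) Topics in Non-Parametric Statistics. Lecture Notes in Mathematics, Vol. 1738, Springer, Berlin.

[13] Davies, P.L. and Kovac, A. (2001) Local Extremes, Runs, Strings and Multiresolution. *Annals of Statistics*, **29**, 1-65.

[14] Kohler, M. (2003) Nonlinear Orthogonal Series Estimates for Random Design Regression. *Journal of Statistical Planning and Inference*, **115**, 491-520.

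[15] Cai, T. and Low, M.G. (2005) On Adaptive Estimation of Linear Functionals. *Annals of Statistics*, **33**, 2311-2343.

[16] Fefferman, C. (2009) Extension of $C^{m,\omega}$-Smooth Functions by Linear Operators. *Revista Matemática Iberoamericana*, **25**, 1-48.

[17] Merlevède, F., Peligrad, M. and Rio, E. (2009) Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions. In: *High Dimensional Probability V*, IMS Collections, **5**, 273-292.

[18] Meyer, Y. (1992) Wavelets and Operators. Cambridge University Press, Cambridge.

[19] Tsybakov, A.B. (2009) Introduction to Nonparametric Estimation. Springer, New York.
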